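# Incremental Learning of Globally Optimal Semi-Supervised Support Vector Machines in Polylogarithmic Time per Sample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Semi-Supervised Support Vector Machine (S³VM) uses unlabeled data at the price of a non-convex training problem. Its scalable solvers seek local solutions, and its exact solvers handle only small datasets. We show that in fixed dimension one can have both exactness and scale. Let the samples arrive independently from a bounded distribution in $\mathbb R^d$ convolved with Gaussian noise. We assume only that both labels occur and that no constant classifier minimizes the population risk. Our incremental algorithm, GIL-S³VM, processes $n$ samples in expected total time $O(n(\log n)^{O(d)})$. With high probability it returns an **exact global minimizer after every insertion**. The population minimizer need not be unique or non-degenerate. The analysis rests on a counting theorem: at every scale, only polylogarithmically many regions compete to contain the optimum in the near future. We also prove two lower bounds. Any method that explicitly maintains the KKT partition of the global optimum, as path following would, needs nearly $n^{3/2}$ operations on some of these streams. On worst-case data, the Exponential Time Hypothesis rules out time $n^{o(d)}$ even for a single solve.

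**KEYWORDS:** Semi-Supervised Support Vector Machine, incremental learning, global optimization, smoothed data

## 1 INTRODUCTION

In many learning tasks, samples accumulate continually and only some of them receive labels. S³VM [2] makes use of the others by preferring classifiers whose margin contains few of them. Write the $i$-th sample as $(x_i,y_i)$, where $x_i\in\mathbb R^d$, $y_i\in\{-1,0,+1\}$, and $y_i=0$ means that the label is missing. For $z=(w,b)$, let $f_z(x)=\langle w,x\rangle+b$. After $t$ samples, S³VM minimizes

$$
F_t(z)=\frac12\|w\|_2^2+\sum_{i=1}^t\ell_i(z),\qquad
\ell_i(z)=\begin{cases}C\,h(y_if_z(x_i))&\text{if }y_i=\pm1,\\ C^*h(|f_z(x_i)|)&\text{if }y_i=0,\end{cases}\tag{1}
$$

where $h(s)=\max(0,1-s)$ and $C,C^*>0$ are fixed. The unlabeled terms make (1) non-convex.

Existing batch algorithms are either local or exact. The local ones include the concave-convex procedure of Collobert et al. [9] and the gradient methods of Chapelle and Zien [7] and Geng et al. [14]. Chapelle et al. [5, 6] found that the global optimum can generalize very well on data where local solvers fail, so exact algorithms are worth having. They are, however, expensive. The branch-and-cut method of Piccialli et al. [19], for the squared hinge loss, reaches several hundred samples. Enumerating the linear pieces of the loss in (1) takes time $n^{O(d)}$ for $n$ samples. For the hard-margin problem without labels, Karnin et al. [18] gave such an enumeration, as well as faster algorithms when a large empty margin exists.

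Incremental algorithms reuse the previous solution when a sample arrives. Cauwenberghs and Poggio [4] did this for the convex SVM by following a path of KKT points. Emara et al. [13] proposed an incremental S³VM based on branch and bound. Gu, Yuan, Chen and Huang [16] extended path following to S³VM and analyzed its finite convergence to a local minimum. Each iteration of their algorithm, IL-S³VM, scans the dataset, and the number of iterations is estimated experimentally. Their work raises the question of how cheaply a sample can be incorporated into this non-convex model, and whether speed requires settling for a local minimum.

The main obstacle is that the global optimum does not follow a continuous path. One insertion can move it to a distant basin and change the status of a constant fraction of the samples. We therefore maintain all the regions that might soon contain the optimum, at every scale. We prove that there are few such regions and that they can be recognized quickly.

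**Contributions.**

1. For smoothed data in any fixed dimension, GIL-S³VM maintains an exact global minimizer of (1), with high probability, in expected amortized time $O((\log n)^{O(d)})$ per insertion (Theorem 3). To our knowledge, even a single exact solve in nearly linear time was not previously available in this setting.
2. We bound the expected number of regions that compete with the optimum, without any assumption of uniqueness or curvature (Theorem 2).
3. We show that this running time is impossible for algorithms that explicitly maintain the KKT partition of the optimum (Theorem 4). Under the Exponential Time Hypothesis (ETH), it is also impossible on worst-case data (Theorem 5).

**Organization.** Section 2 sets up the model. Section 3 describes GIL-S³VM, and Section 4 analyzes it. Section 5 contains the lower bounds, and Section 6 concludes. Complete proofs are in the Appendix.

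## 2 STREAMING FORMULATION OF S³VM

We first specify the data model. We then recall how small instances are solved exactly, and introduce the points that our algorithm tracks.

### 2.1 Smoothed Streams

**Definition 1 (Smoothed stream).** *Let $(\bar x,y)$ have an arbitrary distribution with $\|\bar x\|_2\le1$ and $y\in\{-1,0,+1\}$. Let $x=\bar x+\sigma g$, where $\sigma>0$ and $g$ is an independent standard Gaussian vector. The samples are independent copies of $(x,y)$. Put $R(z)=\mathbb E\,\ell_1(z)$ and $R^*=\inf R$. We require, for some $\gamma,\eta>0$, that*

$$
\Pr(y=+1)\ge\gamma,\qquad \Pr(y=-1)\ge\gamma,\qquad R(0,b)\ge R^*+\eta\quad\text{for all }b.\tag{2}
$$

**Remark 1.** The last condition says that some classifier has lower risk than every constant one. The risk $R$ may have many local minima, and its global minimizers may be tied or degenerate. Whether a label is missing may depend on $\bar x$.

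We write $D=d+1$, $(s)_+=\max(0,s)$, and $\|\cdot\|$ for the $\ell_1$ norm. Constants may depend on $d,\sigma,\gamma,\eta,C,C^*$, except that exponents written $O(d)$ hide only absolute constants. The algorithm knows these six parameters and the stream length $n$, but nothing else about the distribution. Time is measured in arithmetic operations and comparisons on real numbers. We assume that $n$ exceeds a sufficiently large constant.

### 2.2 Exact Minimization Revisited

**Definition 2 (Record).** *Let $Q\subset\mathbb R^D$ be a cube. Sample $i$ is* active *on $Q$ if $\ell_i$ is not affine on $Q$. The* record *of $Q$ consists of the list of active samples and the affine function obtained by summing all the other losses on $Q$.*

A sample can be added to a record in constant time. A subcube inherits every inactive sample, so its record is obtained by scanning the active list. This aggregation is classical for convex piecewise linear problems; see Portnoy and Koenker [20].

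If $N$ samples are active, their losses have kinks on at most $3N$ hyperplanes. The cells of this arrangement can be enumerated [11], and on each cell (1) is a convex quadratic program in $D$ variables. Enumerating its active constraints as well, we minimize $F_t$ on $Q$ exactly in time

$$O\big((N+2)^{O(d)}\big).\tag{3}$$

The same procedure works on all of $\mathbb R^D$, with $N=t$.

### 2.3 Contenders

Appendix A fixes positive constants $B$, $\nu$ and $r_0\le\min(1,\nu)/2$. Tile $\mathbb R^D$ by closed cubes of $\ell_1$ diameter $r_0$. The *level-0 cubes* are those that meet $\{z:\|z\|\le B,\ \|w\|\ge\nu\}$. Let $Z$ be their union. With high probability $Z$ contains the global minimizers (Lemma 1).

Halving every side of a level-$j$ cube gives its $2^D$ *children*, which have level $j+1$. Level-$j$ cubes have diameter $r_j=r_02^{-j}$.

**Definition 3 (Contender).** *A point $z\in Z$ is a $(\kappa,r)$-contender of $F_t$ if*

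$$F_t(z)\le F_t(z')+\kappa\,(r+\|z-z'\|)\qquad\text{for all }z'\in Z.\tag{4}$$

A contender may lose to another point, but only by an amount proportional to their distance, plus $\kappa r$. For $r=0$, these are the points of Ekeland's variational principle [12].

## 3 GLOBAL INCREMENTAL LEARNING ALGORITHM

We begin with the principle of GIL-S³VM, then give its steps, and finally compare it with earlier methods.

### 3.1 Principle of GIL-S³VM

Consider the next $\tau$ insertions after time $t$, and cubes of diameter $r\approx\tau/t$. About $\tau$ samples are active on such a cube. Up to logarithmic factors, the quantity $\sqrt\tau$ plays three roles.

1. Apart from rescaling the objective, the next $\tau$ samples change its slope by about $\sqrt\tau$. Hence each of the next $\tau$ optima is already a $(\sqrt\tau,r)$-contender.
2. On one cube, $F_t$ is within about $r\sqrt\tau$ of a polynomial of low degree. This accuracy suffices to recognize contenders. Finding the polynomial takes time about $\tau$, and it is needed only once per $\tau$ insertions.
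3. The number of active samples has standard deviation about $\sqrt\tau$. Adding $\sqrt\tau$ suitable samples therefore barely changes the distribution of the dataset, yet it forces the optimum to lie near any given contender. The optimum can lie near only a few cubes, so few cubes contain contenders on average.

### 3.2 GIL-S³VM Algorithm

Choose a power of two $n_0=n^{\Theta(1/d)}$ small enough that solving (1) by enumeration for all $t<n_0$ costs $O(n)$ in total. Divide the remaining times into *epochs* $T\le t<2T$, where $T=2^J\ge n_0$. Within an epoch, set

$$L=\log^4n,\qquad \tau_j=T2^{-j},\qquad \kappa_j=12L\sqrt{\tau_j}\qquad(0\le j\le J).\tag{5}$$

The algorithm stores a set $\mathcal S_j$ of level-$j$ cubes with their records, and rebuilds it every $\tau_j$ insertions. If a sample with $\|x_t\|_\infty>\log n$ arrives, the algorithm stops, and we count this as a failure.

**Algorithm 1** GIL-S³VM, one insertion at time $t\ge n_0$

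**Input:** the sample $(x_t,y_t)$ and the stored cubes.
**Output:** a classifier $z_t$.

1. If $t=T$, discard all stored cubes. Otherwise add sample $t$ to every stored record.
2. For each $j=0,1,\dots,J$ such that $\tau_j$ divides $t$, in increasing order:
   - Take as *candidates* all level-0 cubes if $j=0$, and the children of the cubes in $\mathcal S_{j-1}$ otherwise.
   - Build their records, from the whole dataset if $j=0$ and from their parents otherwise.
   - Compute an estimate $\hat m(Q)$ for every candidate $Q$ (Section 3.2.1).
   - Let $\mathcal S_j$ consist of the candidates that pass test (6) (Section 3.2.2).
3. Minimize $F_t$ exactly on each cube in $\mathcal S_J$, and return the best point.

#### 3.2.1 Estimate the Minimum on a Cube

Let $K=\lceil4\log_2n\rceil$. Using the record of $Q$, evaluate $F_t$ at the $(K+1)^D$ tensor Chebyshev nodes of $Q$. Form the interpolating polynomial of degree at most $K$ in each variable. Let $\hat m(Q)$ be its minimum on $Q$, computed to accuracy $\kappa_jr_j/2$.

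Feasibility of $s$ polynomial inequalities of degree at most $k$ in $D$ real variables can be decided in $(sk)^{O(D)}$ operations [21]. Bisection finds $\hat m(Q)$ with $O(\log n)$ such decisions. With $N$ active samples, the whole step costs $O((N+1)(\log n)^{O(d)})$.

#### 3.2.2 Discard Cubes

Let $c_Q$ be the center of $Q$. A candidate $Q$ passes if

$$\hat m(Q)\le\hat m(Q')+\kappa_j\,(4r_j+\|c_Q-c_{Q'}\|)\qquad\text{for every candidate }Q'.\tag{6}$$

It is not necessary to compare all pairs. On each of the $2^D$ orthants with apex $c_Q$, the distance $\|c_Q-c_{Q'}\|$ is a linear function of $c_Q-c_{Q'}$. The test thus reduces to $2^D$ orthogonal range-minimum queries. Range trees [10] answer all the queries for $m$ candidates in time $O(m\log^D(2m))$.

### 3.3 Comparison with Existing Algorithms

1. Path following [4, 16] stores one solution and its KKT partition. GIL-S³VM stores records for several regions. When the optimum jumps, the record at its destination is already available.
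2. Branch and bound [5, 13, 19] prunes with certified bounds for the current dataset. Our pruning is valid with high probability over the data, and it stays valid for many future insertions.
3. Counting near-optimal cells is familiar from optimistic optimization, for example of Brownian motion [15]. Here the allowance in (4) grows with distance, and the random objective has an unknown non-convex mean.

## 4 ANALYSIS AND DISCUSSION

We first show that no optimum is discarded, and then bound the running time.

### 4.1 Exactness of GIL-S³VM

Let $G_{s,t}(z)=\sum_{s<i\le t}(\ell_i(z)-R(z))$. The first lemma collects the concentration estimates.

**Lemma 1.** *There is an event $\mathcal G$ of probability $1-n^{-\Omega(\log n)}$ on which the following hold.*

*(a) $\|x_i\|_\infty\le\log n$ for all $i\le n$.*

*(b) For $0\le s\le t\le n$ and $\|z\|,\|z'\|\le B+1$,*
$$|G_{s,t}(z)-G_{s,t}(z')|\le L\sqrt{t-s}\,(n^{-2}+\|z-z'\|).$$

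*(c) For $n_0\le t\le n$, $i\le t$ and $\theta\in[0,1]$, every global minimizer of $F_t-\theta\ell_i$ lies in $Z$.*

*(d) For $n_0\le t\le n$ and $j\le J$, every level-$j$ cube $Q$ has at most $L\tau_j$ active samples at time $t$, and its estimate at that time satisfies $|\hat m(Q)-\min_QF_t|\le\kappa_jr_j$.*

Part (b) implies that a contender at a fine level was already a contender at the coarser level.

**Lemma 2.** *Assume $\mathcal G$. Let $s\le t$ lie in the same epoch, with $t-s<\tau_{j-1}$ and $j\ge1$. Every $(\kappa_j,r_j)$-contender of $F_t$ is a $(\kappa_{j-1},r_{j-1})$-contender of $F_s$.*

Test (6) compares a cube only with the other candidates. Nevertheless, it behaves like a comparison with all of $Z$.

**Theorem 1.** *Assume $\mathcal G$. Whenever $\mathcal S_j$ is built at a time $t$:*

*(1) every $(\kappa_j,r_j)$-contender of $F_t$ lies in a cube of $\mathcal S_j$;*

*(2) every cube of $\mathcal S_j$ contains a $(\kappa_j,7r_j)$-contender of $F_t$.*

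*In particular, $z_t$ is a global minimizer of $F_t$ for every $t\le n$.*

### 4.2 Time Complexity of GIL-S³VM

By Theorem 1, it remains to count the cubes that contain contenders. This is the central step.

**Theorem 2.** *Let $1\le t\le n$, $2^j\le n$ and $\kappa\ge1$. The expected number of level-$j$ cubes that contain a $(\kappa,7r_j)$-contender of $F_t$ is*

$$O\left(\Big(1+\frac{\kappa^2\log n}{t\,r_j}\Big)^{D}\right).$$

The proof has three parts. We place $O(\kappa)$ additional labeled samples near the margins of a given cube, so that their losses form a cone. We show that if the cube contains a contender, this cone pulls every minimizer close to it. Finally, we count the ways in which such samples occur in an ordinary random dataset. The last part is a comparison of a planted model with the original one, in the spirit of work on random constraint satisfaction [1].

The parameters (5) satisfy $\kappa_j^2/(tr_j)\le144L^2/r_0$ at every level. This leads to our main result.

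**Theorem 3.** *On every smoothed stream of length $n$, GIL-S³VM has expected total running time $O(n(\log n)^{O(d)})$. With probability $1-n^{-\Omega(\log n)}$, its output $z_t$ is an exact global minimizer of (1) simultaneously for all $t=1,\dots,n$.*

The same records support the removal of a sample, or any reduction of its weight.

**Corollary 1.** *Fix $n_0\le t\le n$. For any $i\le t$ and $\theta\in[0,1]$, a global minimizer of $F_t-\theta\ell_i$ can be computed in expected additional time $O((\log n)^{O(d)})$. All these answers are correct on $\mathcal G$. In particular, exact leave-one-out cross-validation takes expected time $O(t(\log n)^{O(d)})$.*

**Remark 2.** These are asymptotic results for a fixed number of explicit features. The constants are not polynomial in $d$ or $1/\sigma$, and infinite-dimensional kernels are not covered. The algorithm does not output a certificate of optimality. We make no claim about its speed on benchmark datasets.

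## 5 LOWER BOUNDS

We now show that Theorem 3 needs both its implicit representation of the solution and an assumption on the data.

### 5.1 Maintaining the KKT Partition

A labeled sample $i\le t$ *crosses* at step $t$ if $y_if_{z_t}(x_i)-1$ and $y_if_{z_{t+1}}(x_i)-1$ have strictly opposite signs. Its dual variable then moves from one bound to the other. An algorithm that stores the dual variables or the KKT partition explicitly spends at least one operation per crossing.

**Theorem 4.** *Fix a smoothed stream whose risk $R$ has more than one minimizer. Let $z_t$ be any global minimizer of $F_t$, chosen as a function of the first $t$ samples. For large $n$, the expected number of crossings during the first $n$ insertions is at least $n^{3/2}/(\log n)^{O(1)}$. Such streams exist even for $d=1$.*

On these streams, GIL-S³VM is polynomially faster than writing down the changes to the partition.

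### 5.2 Worst-Case Data

**Theorem 5.** *Fix $C,C^*>0$. Unless ETH fails, there is no computable function $g$ for which (1) can be solved in time $g(d)\,n^{o(d)}$ on all datasets of $n$ points in the unit ball of $\mathbb R^d$. This holds even for rational coordinates of $O(\log n)$ bits.*

## 6 CONCLUSION

On smoothed streams of fixed dimension, the exact global optimum of S³VM can be maintained at the cost of reading the data, up to polylogarithmic factors. The optimum may jump often, but it jumps among a small collection of regions that can be prepared in advance. It remains open whether a similar guarantee holds for infinite-dimensional kernels, or when the fraction of labeled samples tends to zero.

## APPENDIX

### A The Constants $B$, $\nu$ and $r_0$

We use three direct consequences of Definition 1.

- For each label $y=\pm1$, the joint density of $(x,y)$ is at least a positive constant on any fixed bounded set.
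- The density of $f_z(x)$ is at most $1/(\sigma\|w\|_2)$.
- The loss $\ell_i$ is Lipschitz with constant $O(1+\|x_i\|_\infty)$, and this constant has sub-Gaussian norm $O(1)$.

**Choice of $B$.** Put $H_i(z)=C(-y_if_z(x_i))_+$. This function is positively homogeneous and is at most $\ell_i(z)$. By the first property, there is a constant $c_0>0$ with

$$R(z)\ge\mathbb E H_1(z)\ge\Omega(1)\int_{\|x\|_2\le1}|f_z(x)|\,dx\ge c_0\|z\|.$$

Set $B=4\max(C,C^*)/c_0$. Since $R(0)\le\max(C,C^*)$, the risk attains its minimum, and its minimizers have norm at most $B$.

**Choice of $\nu$.** The risk is $\lambda$-Lipschitz for a constant $\lambda$. Set $\nu=\eta/(2\lambda)$. Comparing $(w,b)$ with $(0,b)$ and using (2), we get

$$R(z)\le R^*+\eta/2\quad\Longrightarrow\quad\|w\|\ge\nu.\tag{7}$$

**Choice of $r_0$.** Since $h(|s|)=(s+1)_+-2(s)_++(s-1)_+$, each loss is a linear combination of at most three functions $(a\pm f_z(x))_+$ with $|a|\le1$. Given $\bar x$, the expectation of such a function is

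$$s(w)\,\Psi\Big(\frac{a\pm f_z(\bar x)}{s(w)}\Big),\qquad s(w)=\sigma\Big(\sum_kw_k^2\Big)^{1/2}.$$

Here $\Psi(v)=\mathbb E(v+g_1)_+$ for a standard normal $g_1$. Its second derivative is the Gaussian density, so $\Psi$ is entire.

Consider a real point with $\|z\|\le B+1$ and $\|w\|\ge\nu/2$. On a complex polydisc of constant radius $\delta_0$ around it, the real part of $\sum_kw_k^2$ is bounded below by a positive constant. The displayed expression is holomorphic and bounded there, uniformly in $\bar x$. The same is then true of $R$.

Set $r_0=\min(1/2,\nu/2,\delta_0/2)$. Cauchy's estimate along complex lines through the center of a cube gives:

$$\text{on a cube of any level, $R$ is within $O(2^{-K})=O(n^{-4})$ of a polynomial of degree at most $K$.}\tag{8}$$

### B Proof of Lemma 1

Each estimate below fails with probability $e^{-\Omega(\log^2n)}$, so we may take a union bound over $n^{O(d)}$ of them. We use the standard Hoeffding, Chernoff and Bernstein inequalities [23].

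**(a)** This is the Gaussian tail bound.

**(b)** For fixed $z,z'$, the difference $G_{s,t}(z)-G_{s,t}(z')$ is a sum of $t-s$ independent centered variables of sub-Gaussian norm $O(\|z-z'\|)$. Hoeffding's inequality bounds it by $\sqrt{t-s}\,\|z-z'\|\log n$. Apply this to all $s,t$ and all pairs of points in a grid of mesh $n^{-4}$. Under (a), $G_{s,t}$ is $O(n\log n)$-Lipschitz. The error from rounding to the grid is therefore absorbed by the term $n^{-2}$.

**(c)** Recall that $t\ge n_0=n^{\Omega(1)}$. Hoeffding's inequality on a net of the unit sphere, together with homogeneity, gives $\sum_{k\le t}H_k(z)\ge c_0t\|z\|/2$ for all $z$. Omitting one term loses $O(\log n)\|z\|$. Hence

$$F_t(z)-\theta\ell_i(z)\ge c_0t\|z\|/4.$$

The left side is at most $\max(C,C^*)t$ at the origin, so each of its minimizers $z$ has $\|z\|\le B$. Comparing $z$ with a minimizer of $R$, and using (a) and (b), we obtain

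$$t\,(R(z)-R^*)=O(L\sqrt t)\le t\eta/2.$$

By (7), $z\in Z$.

**(d)** Fix $t$ and a level-$j$ cube $Q$ with center $c$. Write $r=r_j$ and $\tau=\tau_j$. Note that $tr\le\tau$ and $r\ge n^{-2}$. For $z\in Q$, define

$$e_i(z)=\begin{cases}\ell_i(z)-\ell_i(c)&\text{if $i$ is active on $Q$},\\0&\text{otherwise}.\end{cases}$$

In both cases $\ell_i-e_i$ is affine on $Q$. Thus, for some affine function $a$,

$$F_t(z)=\tfrac12\|w\|_2^2+tR(z)+a(z)+\sum_{i\le t}\big(e_i(z)-\mathbb Ee_i(z)\big)\qquad(z\in Q).\tag{9}$$

Let $\chi_i$ be the indicator of $\|x_i\|_\infty\le\log n$. If $i$ is active and $\chi_i=1$, then $f_c(x_i)$ is within $r\log n$ of $\{-1,0,1\}$. This has probability $O(r\log n)$, because $f_c(x_i)$ has bounded density. The Chernoff bound and (a) show that at most $L\tau$ samples are active.

The variables $\chi_ie_i(z)$ are bounded by $O(r\log n)$, and their variances sum to $O(\tau r^2\log^3n)$. Bernstein's inequality bounds their centered sum by $r\sqrt\tau\log^3n$. Under (a), removing the factors $\chi_i$ leaves the variables unchanged and alters their means by $n^{-\Omega(\log n)}$. A grid of mesh $n^{-4}$ extends the estimate to all $z\in Q$.

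By (8) and (9), $F_t$ is therefore within $2r\sqrt\tau\log^3n$ of a polynomial of degree at most $K$ on $Q$. Tensor Chebyshev interpolation reproduces this polynomial. Its operator norm for the supremum norm is at most $(1+\frac2\pi\log(K+1))^D$ [22]. The interpolant of $F_t$ thus differs from $F_t$ on $Q$ by at most

$$O\big((\log\log n)^D\big)\,r\sqrt\tau\log^3n\le\kappa_jr/2.$$

Bisection adds at most $\kappa_jr/2$. ∎

### C Proof of Lemma 2

From $F_t=\frac12\|w\|_2^2+tR+G_{0,s}+G_{s,t}$ and the corresponding formula for $F_s$,

$$F_s-\frac st F_t=\Big(1-\frac st\Big)\Big(\tfrac12\|w\|_2^2+G_{0,s}\Big)-\frac st\,G_{s,t}.$$

The risk has cancelled. Put $\tau=\tau_{j-1}$. We have $\tau\le s$ and $1-s/t\le\tau/s$, and the regularizer is $L$-Lipschitz on $Z$. By Lemma 1(b), the right side changes between $z,z'\in Z$ by at most

$$\Big(\frac\tau s\,(L+L\sqrt s)+L\sqrt\tau\Big)(n^{-2}+\|z-z'\|)\le3L\sqrt\tau\,(r_{j-1}+\|z-z'\|).$$

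If $z$ is a $(\kappa_j,r_j)$-contender of $F_t$, it follows that

$$F_s(z)-F_s(z')\le(\kappa_j+3L\sqrt\tau)(r_{j-1}+\|z-z'\|).$$

Finally, $\kappa_j+3L\sqrt\tau=(12/\sqrt2+3)L\sqrt\tau\le\kappa_{j-1}$. ∎

### D Proof of Theorem 1

We use induction on $j$. Write $\kappa=\kappa_j$, $r=r_j$ and $m(Q)=\min_QF_t$.

First, every $(\kappa,r)$-contender lies in a candidate. For $j=0$, the candidates cover $Z$. For $j\ge1$, the set $\mathcal S_{j-1}$ was last built at a time $s$ in the same epoch with $0\le t-s<\tau_{j-1}$. By Lemma 2 and the induction hypothesis, the contender lies in a cube of $\mathcal S_{j-1}$, and hence in one of its children.

For $z\in Q$ and $z'\in Q'$, the distances $\|z-z'\|$ and $\|c_Q-c_{Q'}\|$ differ by at most $r$. We use this in both parts.

**(1)** Suppose that the candidate $Q$ contains a $(\kappa,r)$-contender. For any candidate $Q'$, apply (4) with a minimizer $z'$ of $F_t$ on $Q'$. This gives

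$$m(Q)\le m(Q')+\kappa(2r+\|c_Q-c_{Q'}\|).$$

By Lemma 1(d), $Q$ passes (6).

**(2)** Suppose that $Q$ passes, and let $z$ minimize $F_t$ on $Q$. Let $z'$ minimize $F_t(\cdot)+\kappa\|\cdot-z\|$ on $Z$. By the triangle inequality, $z'$ is a $(\kappa,0)$-contender. It therefore lies in some candidate $Q'$. Test (6) and Lemma 1(d) give

$$F_t(z)\le m(Q')+\kappa(6r+\|c_Q-c_{Q'}\|)\le F_t(z')+\kappa(7r+\|z-z'\|).$$

By the choice of $z'$, the last bound remains true with any point of $Z$ in place of $z'$. So $z$ is a $(\kappa,7r)$-contender.

For $t\ge n_0$, the set $\mathcal S_J$ is rebuilt at every step, since $\tau_J=1$. By Lemma 1(c), every global minimizer lies in $Z$ and is thus a contender. Part (1) shows that Step 3 returns a global minimizer. The times $t<n_0$ are handled by enumeration. ∎

### E Proof of Theorem 2

**Step 1: points on the margins.** Let $c=(w,b)\in Z$, and let $v_2,\dots,v_d$ be an orthonormal basis of $w^\perp$. Define

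$$u_1=\frac{(1-b)\,w}{\|w\|_2^2},\qquad u_k=u_1+v_k\quad(2\le k\le d),\qquad u_D=\frac{(-1-b)\,w}{\|w\|_2^2}.$$

Then $f_c(u_k)=\epsilon_k$, where $\epsilon_k=1$ for $k\le d$ and $\epsilon_D=-1$. The matrix with rows $(u_k,1)$ has bounded entries and determinant $\pm2/\|w\|_2$. Its inverse is therefore bounded, uniformly over $Z$. For $z\in\mathbb R^D$, put $s_k(z)=\epsilon_k\langle z-c,(u_k,1)\rangle$. We obtain a constant $\alpha>0$ such that

$$\sum_{k=1}^D|s_k(z)|\ge2\alpha\|z-c\|\qquad\text{for all }z.\tag{10}$$

Let $\beta=\alpha/(3D)$. For $0<\rho\le1$, define

$$U_k=\{x:\|x-u_k\|_\infty\le\beta,\ |f_c(x)-\epsilon_k|\le\rho\}.$$

This set has volume $\Omega(\rho)$ and lies in a fixed bounded region. So there is a constant $p_0>0$ such that each of $U_k\times\{+1\}$ and $U_k\times\{-1\}$ has probability at least $p_0\rho$.

Now write $r=r_j$, and choose

$$m=\Big\lceil\frac{2\kappa}{C\alpha}\Big\rceil,\qquad M=3Dm,\qquad q=\lceil\log n\rceil,\qquad\rho=r+\frac{qM^2}{p_0t}.$$

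Since $M=O(\kappa)$, it suffices to prove the bound $O((\rho/r)^D)$. There are only $O(r^{-D})$ level-$j$ cubes, so we may assume $\rho\le1$.

For a level-$j$ cube $Q$, perform this construction at its center $c$. Let $A_1^Q,\dots,A_M^Q$ be a list of sets that contains, for each $k$, $2m$ copies of $U_k\times\{\epsilon_k\}$ and $m$ copies of $U_k\times\{-\epsilon_k\}$.

**Step 2: the added samples pull the optimum to a contender.** Take an arbitrary sample from each set in the list, and let $W(z)$ be their total loss. For $x\in U_k$,

$$|\epsilon_kf_z(x)-1-s_k(z)|\le\rho+\beta\|z-c\|.$$

Group the samples chosen for $U_k$ into $m$ triples with labels $\epsilon_k,\epsilon_k,-\epsilon_k$. Up to an error of $3(\rho+\beta\|z-c\|)$, the hinge losses of one triple sum to

$$2(-s_k)_++(2+s_k)_+,$$

which lies between $2+|s_k|$ and $2+2|s_k|$. Using (10) and $r\le\rho$, we get

$$
\begin{aligned}
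W(z)&\ge Cm\,(2D+\alpha\|z-c\|-3D\rho)&&\text{for all }z,\\
W(z)&\le Cm\,(2D+O(\rho))&&\text{for }z\in Q.
\end{aligned}\tag{11}
$$

Suppose that $z_0\in Q$ is a $(\kappa,7r)$-contender of $F_t$. Let $\hat z$ be any minimizer of $F_t+W$ on $Z$. Then

$$W(\hat z)-W(z_0)\le F_t(z_0)-F_t(\hat z)\le\kappa\,(8r+\|\hat z-c\|)\le\frac{Cm\alpha}2\,(8\rho+\|\hat z-c\|).$$

Combining this with (11) gives, for a constant $c_1$,

$$\|\hat z-c\|\le c_1\rho.\tag{12}$$

**Step 3: double counting.** Let $p_Q$ be the probability that $Q$ contains a $(\kappa,7r)$-contender of $F_t$. Draw $t+M$ independent samples from the original distribution. Let $X_Q$ be the number of ordered tuples $(i_1,\dots,i_M)$ of distinct indices such that:

- sample $i_a$ belongs to $A_a^Q$ for every $a$;
- the objective (1) of the other $t$ samples has a $(\kappa,7r)$-contender in $Q$.

Put $\pi_Q=\prod_{a=1}^Mt\Pr(A_a^Q)$. For a fixed tuple the two conditions are independent, and there are at least $t^M$ tuples. Hence

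$$\mathbb EX_Q\ge\pi_Q\,p_Q.\tag{13}$$

Let $N(A)$ be the number of the $t+M$ samples in a set $A$. Ignoring the second condition gives

$$\frac{X_Q}{\pi_Q}\le Y_Q:=\prod_{a=1}^M\frac{N(A_a^Q)}{t\Pr(A_a^Q)}.$$

Fix a minimizer $\hat z$ of $F_{t+M}$ on $Z$. If $X_Q>0$, Step 2 applies to any tuple that is counted, so $\|\hat z-c_Q\|\le c_1\rho$. The point $\hat z$ is the same for all cubes. At most $O((\rho/r)^D)$ cubes therefore have $X_Q>0$, and (13) yields

$$\sum_Qp_Q\le\mathbb E\sum_Q\frac{X_Q}{\pi_Q}\le O\big((\rho/r)^D\big)\;\mathbb E\max_QY_Q.\tag{14}$$

It remains to bound the last expectation. A binomial variable $N$ with mean $\mu$ satisfies $\mathbb EN^k\le(\mu+k)^k$ for every positive integer $k$. To see this, expand $N^k$ as a sum over $k$-tuples of trials. Each successive index either repeats one of fewer than $k$ earlier indices, or is new, and the new indices contribute a total factor of at most $\mu$.

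Take $k=qM$ and $A=A_a^Q$. Since $t\Pr(A)\ge tp_0\rho\ge qM^2$,

$$\frac{(\mathbb EN(A)^{qM})^{1/(qM)}}{t\Pr(A)}\le1+\frac Mt+\frac{qM}{t\Pr(A)}\le1+\frac{2qM}{t\Pr(A)}\le1+\frac2M.$$

Hölder's inequality for the $M$ factors of $Y_Q$ gives $(\mathbb EY_Q^q)^{1/q}\le e^2$. There are $O(n^D)$ cubes, so

$$\mathbb E\max_QY_Q\le\Big(\sum_Q\mathbb EY_Q^q\Big)^{1/q}\le e^2\,O(n^D)^{1/q}=O(1).$$

Substituting this in (14) proves the theorem. ∎

### F Proofs of Theorem 3 and Corollary 1

Correctness follows from Lemma 1 and Theorem 1.

Let $\mathcal S_j$ be built at a fixed time $t$. On $\mathcal G$, each of its cubes contains a $(\kappa_j,7r_j)$-contender. Since $tr_j\ge r_0\tau_j$, Theorem 2 gives

$$\mathbb E\big[\,|\mathcal S_j|\,\mathbf 1_{\mathcal G}\big]=O\big((L^2\log n)^D\big)=O(\log^{9D}n).\tag{15}$$

The schedule of rebuilds is deterministic, so (15) holds at every time. On $\mathcal G$, the costs in the epoch starting at $T$ are as follows.

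- Step 1 costs $O(\sum_j|\mathcal S_j|)$ per insertion.
- Level 0 has $O(1)$ candidates and is built once, at cost $O(T(\log n)^{O(d)})$.
- Level $j\ge1$ is built at most $T/\tau_j$ times. Each build has $2^D|\mathcal S_{j-1}|$ candidates, whose parents have at most $2L\tau_j$ active samples. By Sections 3.2.1 and 3.2.2, it costs $O(|\mathcal S_{j-1}|\,\tau_j(\log n)^{O(d)})$.
- In Step 3, each cube has at most $L$ active samples. By (3), the cost per insertion is $O(|\mathcal S_J|(\log n)^{O(d)})$.

All these costs are linear in the numbers of stored cubes. By (15), the epoch contributes $O(T(\log n)^{O(d)})$ to the expectation. The values of $T$ sum to at most $2n$.

Outside $\mathcal G$, the running time is still $O(n^{O(d)})$, because the whole hierarchy has $O(n^D)$ cubes. This event has probability $n^{-\Omega(\log n)}$, so its contribution is negligible. Theorem 3 follows.

For Corollary 1, assume $\mathcal G$ and let $z$ minimize $F_t-\theta\ell_i$. By Lemma 1(c), $z\in Z$. The loss $\ell_i$ is $O(\log n)$-Lipschitz and $\kappa_J=12L$, so $z$ is a $(\kappa_J,0)$-contender of $F_t$. By Theorem 1, it lies in a cube of $\mathcal S_J$. We adjust the weight of sample $i$ in each of these records and repeat Step 3. The time bound follows from (15). ∎

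### G Proof of Theorem 4

Constants in this proof may depend on the distribution. If $z_t\notin Z$, we replace it by a minimizer of $F_t$ on $Z$. For $t\ge n_0$ this changes nothing on $\mathcal G$. The complement of $\mathcal G$ contributes $o(1)$ to all the expectations below.

**The optimum travels far.** We use the "be the leader" comparison from online learning [17]. Let $V_t=\min_ZF_t$. Then

$$V_{t+1}-V_t\ge\ell_{t+1}(z_{t+1})\ge\ell_{t+1}(z_t)-O(1+\|x_{t+1}\|_\infty)\,\|z_{t+1}-z_t\|.$$

Sample $t+1$ is independent of $z_t$, so $\mathbb E\ell_{t+1}(z_t)\ge R^*$. Summing from $n_1=\lceil n/L^3\rceil$ gives

$$O(\log n)\sum_{t=n_1}^{n-1}\mathbb E\|z_{t+1}-z_t\|\ge(nR^*-\mathbb EV_n)-(n_1R^*-\mathbb EV_{n_1})-o(1).\tag{16}$$

Lemma 1(b) with $z'=0$, together with $\mathbb EG_{0,n_1}(0)=0$, bounds the second bracket above by $O(L\sqrt{n_1})=o(\sqrt n)$.

For the first bracket, take distinct minimizers $z,z'$ of $R$. They lie in $Z$ by Appendix A. The variable $\ell_1(z)-\ell_1(z')$ has mean zero. It has positive variance, because a labeled sample crosses between $z$ and $z'$ with positive probability, as shown next. The central limit theorem gives

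$$\mathbb EV_n\le\mathbb E\min\{F_n(z),F_n(z')\}\le nR^*-\Omega(\sqrt n).$$

The sum in (16) is therefore $\Omega(\sqrt n/\log n)$.

**Travel causes crossings.** Let $c,z\in Z$ be distinct, and apply Step 1 of Appendix E at $c$. By (10), some $k$ satisfies $|s_k(z)|\ge2\alpha\|z-c\|/D$. For $\|x-u_k\|_\infty\le\beta$, the change $\epsilon_k(f_z(x)-f_c(x))$ then has the sign of $s_k(z)$ and magnitude at least $\alpha\|z-c\|/D$. The sample $(x,\epsilon_k)$ crosses whenever $\epsilon_kf_c(x)-1$ has the opposite sign and smaller magnitude. This event has probability $\Omega(\|z-c\|)$.

The sets of crossing samples form a class of bounded VC dimension. By the relative VC inequality [3], with probability at least $1-n^{-3}$, every set $A$ in this class contains at least $t\Pr(A)/2-O(\log n)$ of the first $t$ samples, for all $t\le n$. The expected number of crossings is thus at least

$$\Omega(n_1\sqrt n/\log n)-O(n\log n)=n^{3/2}/(\log n)^{O(1)}.$$

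**An example.** Let $d=1$, let $p>0$ be small, and put $\sigma=p^2$. With probability $1/2$, the sample is unlabeled and $\bar x=0$. Otherwise $\bar x$ is uniform on $\{-1,1\}$, and $y=\bar x$ with the sign flipped with probability $p$.

The classifier $2x+1$ has risk $O(p)$ as $p\to0$. Every constant classifier has risk at least $C/2$, so (2) holds for small $p$. Now consider $b=0$. If $|w|\le1/(2\sigma)$, the unlabeled risk is at least $C^*/4$. Otherwise the labeled risk is at least $Cp|w|/2\ge C/(4p)$. For small $p$, every minimizer therefore has $b\ne0$. The distribution is invariant under $(x,y)\mapsto(-x,-y)$, so $R(w,b)=R(w,-b)$. Hence the minimizer is not unique. ∎

### H Proof of Theorem 5

Under ETH, no algorithm decides whether an $N$-vertex graph has a $k$-clique in time $g(k)N^{o(k)}$ for a computable $g$ [8]. We reduce from this problem, with $d=k+1$ and $w=(w_0,v_1,\dots,v_k)$.

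As in Appendix E, three samples at a point $x$ with labels $\epsilon,\epsilon,-\epsilon$ have total loss at least $C(2+|f_z(x)-\epsilon|)$. The loss equals $2C$ when $f_z(x)=\epsilon$. Place one such triple at the origin with $\epsilon=1$, and another at $(-2,0,\dots,0)$ with $\epsilon=-1$. Their total loss is at least $4C$, with equality exactly when $b=w_0=1$.

When $b=w_0=1$, the point $(\theta-1,a)$ has score $\theta+\langle a,v\rangle$. A positive sample there has zero loss exactly when $\theta+\langle a,v\rangle\ge1$. An unlabeled sample has zero loss exactly when $|\theta+\langle a,v\rangle|\ge1$. We use such samples to express the following conditions:

- $1\le v_i\le N$ for every $i$;
- $|2(v_i-s)-1|\ge1$ for every $i$ and $s=1,\dots,N-1$;
- $|v_i+Nv_j-s-Ns'|\ge1$ for all $i<j$ and all ordered pairs $(s,s')$ of equal or non-adjacent vertices.

The first two conditions force $v_i\in\{1,\dots,N\}$. The third then says that $v_1,\dots,v_k$ form a clique. Thus a clique gives total loss $4C$.

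Conversely, suppose that the total loss is at most $4C+\delta$. Then $|b-1|$ and $|w_0-1|$ are $O(\delta)$. All coefficients are $O(N^2)$, so every listed condition holds up to an error $O(N^2\delta)$. Each $v_i$ is therefore within $O(N^2\delta)$ of an element of $\{1,\dots,N\}$. After rounding, the third condition holds up to $O(N^3\delta)$. Its left side is now an integer, so it holds exactly if $\delta=c/N^3$ for a small constant $c$. Hence, without a clique, every classifier has total loss more than $4C+c/N^3$.

Finally, divide all points by a common integer of order $N^2$ to place them in the unit ball. The classifier given by a clique now has regularizer $O(kN^6)$. Repeat every sample $\Theta(kN^9)$ times, with a constant large enough that the gap in loss exceeds this regularizer. The optimal value of (1) then decides whether a $k$-clique exists. The dataset has $n=O(k^3N^{11})$ points with rational coordinates of $O(\log n)$ bits. An algorithm running in time $g(d)n^{o(d)}$ would therefore contradict ETH. ∎
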